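\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,parskip}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\centerline{\bf\Large Nonlinear debiasing of the Lasso}
\vskip .05in
\centerline{\bf\Large and the exact length of confidence intervals}
\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf MSC 2020 subject classifications:} Primary 62J07; secondary 62C20, 62F25.\\
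{\bf Keywords and phrases:} confidence interval, debiasing, exact minimax constant, Lasso, least favourable prior, sparsity.

{\bf Abstract.} We study inference for one coefficient $\beta_1^0$ of a high-dimensional Gaussian linear model with design covariance $\Sigma=\Theta^{-1}$, when $\beta^0$ lies in an $\ell_r$-ball, $0\le r\le1$. Van de Geer showed that a debiased Lasso can have asymptotic variance below $\Theta_{1,1}$. We extend her theorem to estimators with an additional nonlinear correction, and show that these give the asymptotically shortest equal-tailed confidence interval among all procedures. Its length is determined with the exact constant, as the value of a convex programme over measures. For optimality we assume short-range correlations among the nuisance variables; their correlations with the first variable are arbitrary. The same length is attained when $\Sigma$ is unknown, under the usual stronger sparsity condition. In a simple example it is less than half the length given by the debiased Lasso.

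\section{Introduction}\label{intro}

Suppose we observe $X\in\R^{n\times p}$, $p\ge n$, and
$$Y=X\beta^0+\epsilon .$$
The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and $\epsilon\sim\mathcal N(0,I)$ is independent of $X$. The target is $\beta_1^0$. We adopt the standing assumptions of van de Geer \cite{vdG}: $\Sigma$ has unit diagonal, and its smallest eigenvalue $\Lambda_{\min}^2$ is bounded away from zero. Put $\Theta:=\Sigma^{-1}$, with first column $\Theta_1$. For a fixed $0\le r\le1$ the model is
$$\mathcal B:=\{b\in\R^p:\ \|b\|_r^r\le s^{(2-r)/2}\},$$
where $\|b\|_0^0$ counts the non-zero entries. On the scale of the estimation error this reads
$$\|\sqrt n\,\beta^0\|_r^r\le K,\qquad K:=n^{r/2}s^{(2-r)/2}.$$
For $r=0$ we have $K=s$.

The main theorem of \cite{vdG} states that a debiased Lasso is asymptotically normal with a variance $\Theta^\sharp_{1,1}$ that may be smaller than $\Theta_{1,1}$. For certain $\Sigma$ this variance equals a Cram\'er--Rao bound for regular, asymptotically linear estimators. Outside those cases, the two bounds do not say how accurately $\beta_1^0$ can be located.

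We answer this question for equal-tailed confidence intervals, without restricting the class of estimators. We define a number $L(z)$, between $z$ and $z\sqrt{\Theta_{1,1}}$, and prove the following when variables $2,\dots,p$ have short-range correlations and $K\to\infty$. If each tail probability is to be at most $1-\Phi(z)$, uniformly on $\mathcal B$, then the smallest possible half-length is
$$\big(L(z)+o(1)\big)/\sqrt n .$$
It is reached by subtracting from the debiased Lasso a nonlinear function of the \emph{other} debiased coordinates. This removes variance at the price of a bias with a known bound. The limit theorem for the corrected estimator holds for every $\Sigma$. In Example \ref{main.ex}, at level $95\%$, the theorems of \cite{vdG} give half-length $6.20/\sqrt n$ and the Cram\'er--Rao bound corresponds to $1.96/\sqrt n$, whereas $2.91<L(1.96)<3.05$.

\subsection{Debiasing, sparsity and earlier work}

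The debiased Lasso goes back to \cite{ZZ,vdGBRD,JM14}. For known $\Sigma$, the variance $\Theta_{1,1}$ is reached for nearly all sparsities that permit consistent estimation \cite{JM18,BZ}. The paper \cite{BZ} also discusses efficiency among regular estimators. Minimax \emph{rates} for confidence intervals and tests are in \cite{CG,XH26}.

We use the following rates for the Lasso $\hat\beta$ with a suitable tuning parameter of order $\sqrt{\log p/n}$; see \cite[Example 2.3]{vdG}. If $s=o(n/\log p)$ then, uniformly on $\mathcal B$,
\begin{equation}\label{rates}
\|\Sigma^{1/2}(\hat\beta-\beta^0)\|_2^2=\OO_\PP\Big(\big(\tfrac{s\log p}{n}\big)^{\frac{2-r}2}\Big),\qquad
\|\hat\beta-\beta^0\|_1=\OO_\PP\Big(\big(\tfrac{\log p}{n}\big)^{\frac{1-r}2}s^{\frac{2-r}2}\Big).
\end{equation}

For convex parameter sets and fixed design, sharp results follow from the modulus of continuity, and linear estimators with an allowance for bias are optimal or nearly so \cite{Don,AK,AKK}. That theory covers $r=1$ with fixed design, and we borrow its way of accounting for bias. For non-convex sets linear estimators can be far from optimal \cite{CL}. Linear functionals of a sparse mean vector are estimated at the optimal rate by thresholding \cite{CCT,XH25}. These results are up to constant factors, and in our problem only the constant is at stake.

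Several of our tools come from elsewhere. Sparse product priors, and a Hilbert norm on mixing measures, give sharp asymptotics in signal detection \cite{IS}. A duality between lower bounds and the bias--variance trade-off of nonlinear estimators is developed, up to constants, in \cite{PW}. Unbiased estimation of trigonometric functions of normal means is used in \cite{Jin}. Our cut-offs imitate the IMS localization of mathematical physics \cite{Sim}. The second moment calculation for Gaussian designs is of the kind used in \cite{Ver,CG}. To our knowledge, the exact length obtained here has not been derived before for $r<1$, even for independent nuisance variables.

\subsection{The asymptotic lower bound}

Let $A:=\Sigma_{-1,-1}$ be the covariance matrix of variables $2,\dots,p$.

\begin{condition}\label{SR}
The variables $j=2,\dots,p$ have distinct sites $\iota(j)\in\mathbb Z^d$, and
$$\max_{j\ge2}\ \sum_{k\ge2:\ \|\iota(j)-\iota(k)\|_\infty\ge b}|\Sigma_{j,k}|\le\varrho(b)\qquad\text{for all }b\ge0 .$$
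Here $d$ and the finite function $\varrho$ do not depend on $n$, and $\varrho(b)\to0$ as $b\to\infty$.
\end{condition}

Examples are $A=I$, banded or block diagonal $A$, and stationary sequences or fields with summable correlations. The condition does not involve the first row of $\Sigma$, so $\Theta_1$ need not be sparse in any sense. It implies that the largest eigenvalue of $\Sigma$ is at most $1+\varrho(0)$.

Let $\mathcal M$ be the set of finitely supported non-negative measures on $\R^{p-1}\setminus\{0\}$. For $\mu\in\mathcal M$ put $m(\mu):=\int v\,d\mu(v)$, $\cost(\mu):=\int\|v\|_r^r\,d\mu(v)$ and
$$J(\mu):=\iint\big[\sinh(v^TAv')-v^TAv'\big]\,d\mu(v)\,d\mu(v')\ \ge0 .$$

\begin{definition}\label{L.def} For $z>0$,
$$L(z):=\sup\big\{h_1:\ h\in\R^p,\ \mu\in\mathcal M,\ h_{-1}=m(\mu),\ \cost(\mu)\le K,\ h^T\Sigma h+J(\mu)\le z^2\big\}.$$
\end{definition}

In the Cram\'er--Rao bound of \cite{vdG} the direction $h$ must itself be sparse. Here $h$ is only the \emph{mean} of a random sparse vector. The measure $\mu$ gives the intensity of its non-zero patterns, and $J(\mu)$ is the extra information revealed by their randomness. Clearly $z\le L(z)\le z\sqrt{\Theta_{1,1}}$. Scaling $(h,\mu)$ shows that $L(tz)\ge tL(z)$ for $0<t\le1$.

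For an estimator $T$ and a possibly random $x$, define
$$\err(T,x):=\max_{\pm}\ \sup_{\beta^0\in\mathcal B}\PP_{\beta^0}\big(\pm\sqrt n\,(T-\beta_1^0)>x\big).$$
This is the larger of the two worst-case tail probabilities of the interval $T\pm x/\sqrt n$.

\begin{theorem}\label{lower.thm}
Assume Condition \ref{SR}, $K\to\infty$ and $s=o(n)$. For all fixed $z,\eta>0$ and every sequence of estimators $T$, which may depend on $\Sigma$,
$$\liminf_{n\to\infty}\ \err\big(T,L(z)-\eta\big)>1-\Phi(z).$$
\end{theorem}

\begin{remark}
Intervals of random length are covered by taking $T$ to be the midpoint. If both tail probabilities are at most $1-\Phi(z)+o(1)$ on $\mathcal B$, the length cannot be below $2(L(z)-\eta)/\sqrt n$ with probability tending to one uniformly on $\mathcal B$.
\end{remark}

\begin{remark}
For $r=1$ we have $\cost(\mu)\ge\|m(\mu)\|_1$. Taking $\mu=\delta_{th_{-1}}/t$ with $t\downarrow0$ then gives $L(z)=\sup\{h_1:\|h_{-1}\|_1\le K,\ h^T\Sigma h\le z^2\}$, a modulus of continuity as in \cite{Don}. For $r<1$ the term $J$ does not disappear.
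\end{remark}

\subsection{Notation and definitions}

All quantities may depend on $n$ unless called fixed. Stochastic order symbols are uniform in $\beta^0\in\mathcal B$. Vectors in $\R^{p-1}$ are indexed by $2,\dots,p$, and $\|\cdot\|$ is the operator norm. With $\gamma^0:=A^{-1}\Sigma_{-1,1}$ we have $\|\gamma^0\|_2=\OO(1)$ and
\begin{equation}\label{schur}
h^T\Sigma h=\frac{h_1^2}{\Theta_{1,1}}+\|A^{1/2}(h_{-1}+h_1\gamma^0)\|_2^2,\qquad \Theta_{-1,-1}=A^{-1}+\Theta_{1,1}\gamma^0\gamma^{0T}.
\end{equation}

Let $g$ be an odd entire function, real on $\R^N$, with derivative tensors $G_k:=\nabla^kg(0)$. For positive semi-definite $\Omega$ set
$$\|g\|_\Omega^2:=\sum_{k\ \rm odd}\frac{\langle G_k,\Omega^{\otimes k}G_k\rangle}{k!},\qquad \kappa(g):=\sup_{v\in\R^N\setminus\{0\}}\frac{|g(v)|}{\|v\|_r^r},\qquad g^\perp(v):=g(v)-\nabla g(0)^Tv .$$
The norm increases with $\Omega$, and $\|g(\rho\,\cdot)\|_\Omega=\|g\|_{\rho^2\Omega}$. For non-singular $\Omega$ the functions of finite norm form a Hilbert space $\mathcal F(\Omega)$, the odd part of the Bargmann--Fock space \cite{Bar}. Writing $|\zeta|^2:=\zeta^*\Omega^{-1}\zeta$ for $\zeta\in\mathbb C^N$, one has
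\begin{equation}\label{fock}
\|g\|_\Omega^2=\frac{\int|g(\zeta)|^2e^{-|\zeta|^2}d\zeta}{\int e^{-|\zeta|^2}d\zeta},\qquad |g(\zeta)|\le\|g\|_\Omega\,e^{|\zeta|^2/2}.
\end{equation}
To a measure $\mu$ we attach $\hat\mu(y):=\int\sinh(v^Ty)\,d\mu(v)$. Then $\nabla\hat\mu(0)=m(\mu)$ and $\|\hat\mu^\perp\|_A^2=J(\mu)$.

We call $g$ \emph{band-limited} if $g(v)=\int\sin(t^Tv)\,q(dt)$ for a finite signed measure $q$ with compact support. For such $g$ let
$$g^{[\Omega]}(y):=\int\sin(t^Ty)\,e^{t^T\Omega t/2}\,q(dt).$$
For $\xi\sim\mathcal N(0,\Omega)$, the Gaussian characteristic function gives
\begin{equation}\label{deconv}
\EE g^{[\Omega]}(v+\xi)=g(v),\qquad \var\big(g^{[\Omega]}(\xi)-\nabla g(0)^T\xi\big)=\|g^\perp\|_\Omega^2 .
\end{equation}
By Gaussian integration by parts, the variable in the second formula is uncorrelated with every variable that is jointly Gaussian with $\xi$. We often use the bounds $\min(1,\|v\|_2)\le\|v\|_r^r$ and $|\sin(t^Tv)|\le(1+\|t\|_\infty)\|v\|_r^r$.

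\subsection{Organization of the paper}

Section \ref{known} treats known $\Sigma$ and introduces eligible corrections. Section \ref{finding} constructs them. Section \ref{unknown} treats unknown $\Sigma$, and Section \ref{concl} concludes. Proofs are in Section \ref{proofs}, and the standard inequalities they use are in Section \ref{ineq}. Table \ref{tab} lists the conditions.

\begin{table}[htbp]\centering
\begin{tabular}{l|l|l}
 & sparsity & design\\ \hline
lower bound $L(z)$ & $s=o(n)$ & Condition \ref{SR}\\
normal limit, $\Sigma$ known & $s=o(n/\log p)$ & no further condition\\
$L(z)$ attained, $\Sigma$ known & $s=o(n/\log p)$ & Condition \ref{SR}\\
$L(z)$ attained, $\Sigma$ unknown & $s=o(n^{\frac{1-r}{2-r}}/\log p)$ & Condition \ref{SR} with polynomial\\
 & & decay, $\log p=n^{o(1)}$
\end{tabular}
\caption{Conditions for the results. Those involving $L(z)$ also require $K\to\infty$. The sparsity ranges in the last three rows are those of \cite{vdG}.}\label{tab}
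\end{table}

\section{The case of known $\Sigma$}\label{known}

When all coordinates are debiased, the result behaves like $\beta^0+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,\Theta)$. Most entries of $\beta^0_{-1}$ are negligible. The other debiased coordinates therefore reveal much of $\xi_{-1}$, and can serve as control variates for $\xi_1$. A linear control variate is spoiled by the few large entries of $\beta^0$, so we use a nonlinear one.

\begin{definition}\label{elig}
Let $f(y)=\sum_Bf_B(y_B)$, where the blocks $B\subset\{2,\dots,p\}$ are disjoint and each $f_B$ is odd and twice continuously differentiable. Let $\ell_B:=\sup_y\max(\|\nabla f_B(y)\|_2,\|\nabla^2f_B(y)\|)$ and $g_f(v):=\EE f(v+\xi_{-1})$. We call $f$ an eligible correction if
$$\sum_B\ell_B^2=\OO(1),\qquad(1+K)\max_B\ell_B^2\to0,\qquad K\kappa(g_f)=\OO(1).$$
\end{definition}

Compute an initial estimator $\hat\beta$ from the first $n_0=o(n)$ observations. Let $(X_{II},Y_{II})$ be the other $n_1=n-n_0$ observations, and put
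$$R:=Y_{II}-X_{II}\hat\beta,\qquad\hat b:=\hat\beta+\Theta X_{II}^TR/n_1,\qquad\hat\sigma:=\|R\|_2/n_1 .$$
For a non-random direction $u\in\R^p$, the \emph{nonlinearly debiased} estimator is
\begin{equation}\label{T}
T:=\hat\beta_1+u^TX_{II}^TR/n_1-\hat\sigma f(\hat b_{-1}/\hat\sigma).
\end{equation}

\begin{theorem}\label{normal.thm}
Let $f$ be eligible, $(\Sigma u)_1=1$ and $u^T\Sigma u=\OO(1)$. Suppose that
\begin{equation}\label{pilot}
\|\Sigma^{1/2}(\hat\beta-\beta^0)\|_2=o_\PP(1),\qquad\sqrt n\,\|\Sigma u-{\rm e}_1\|_\infty\|\hat\beta-\beta^0\|_1=o_\PP(1).
\end{equation}
Let $V:=\var(u^T\Sigma\xi-f(\xi_{-1}))$. Then $1\le V=\OO(1)$ and, on an extended probability space,
$$\sqrt n\,(T-\beta_1^0)={\bf Z}+{\bf B}+o_\PP(1),\qquad|{\bf B}|\le K\kappa(g_f).$$
The law of ${\bf Z}$ does not depend on $\beta^0$, and its total variation distance to $\mathcal N(0,V)$ tends to zero. In particular, for fixed $z>0$,
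$$\limsup_{n\to\infty}\ \err\big(T,\,K\kappa(g_f)+z\sqrt V\big)\le1-\Phi(z).$$
\end{theorem}

\begin{remark}
With $f=0$ and $u$ equal to the direction $\Theta_1^\sharp$ of an eligible pair, this is the normal limit of \cite[Theorem 2.1]{vdG}, for a different split of the sample. With $u=\Theta_1$ the second condition in (\ref{pilot}) is void. By (\ref{rates}), the first holds for the Lasso when $s=o(n/\log p)$ and $n/n_0\to\infty$ slowly enough.
\end{remark}

The next theorem shows that Theorem \ref{lower.thm} is sharp, and that no estimators beyond (\ref{T}) are needed.

\begin{theorem}\label{attain.thm}
Assume Condition \ref{SR}, $K\to\infty$ and $s=o(n/\log p)$. Take $u=\Theta_1$, and let $\hat\beta$ be the Lasso as above. For all fixed $z,\eta>0$ there is an eligible correction with $K\kappa(g_f)+z\sqrt V\le L(z)+\eta$ for large $n$. Hence
$$\limsup_{n\to\infty}\ \err\big(T,L(z)+\eta\big)\le1-\Phi(z).$$
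\end{theorem}

\section{Finding eligible corrections}\label{finding}

We first give explicit corrections that are available for every $\Sigma$. We then describe the optimal one by duality and turn it into an eligible one. Throughout $u=\Theta_1$, and for $g$ on $\R^{p-1}$ we write $a(g):=(1,-\nabla g(0)^T)^T$.

\subsection{Using sines}

\begin{lemma}\label{sine.lem}
Let $K\to\infty$, $\|w\|_2=\OO(1)$ and $\|w\|_\infty=\OO(1/K)$. Fix $\omega>0$. Then $f(y):=\sum_{j\ge2}w_je^{\omega^2\Theta_{j,j}/2}\sin(\omega y_j)/\omega$ is eligible, $\kappa(g_f)\le\omega^{r-1}\|w\|_\infty$, and
$$V=\Theta_{1,1}-2\sum_{j\ge2}w_j\Theta_{j,1}+\sum_{j,k\ge2}w_jw_k\sinh(\omega^2\Theta_{j,k})/\omega^2 .$$
\end{lemma}

For given $\omega$, minimizing $K\omega^{r-1}\|w\|_\infty+z\sqrt V$ over $w$ is a finite-dimensional convex problem.

\begin{example}\label{main.ex}
Let $r<1$ and $A=I$. Let $\gamma^0$ have $k\to\infty$ entries equal to $c/\sqrt k$ and the others zero, and let $K=M\sqrt k$. Here $0<c<1$ and $M>0$ are fixed, and $\Theta_{1,1}=1/(1-c^2)$. The conditions on $\lambda^\sharp$ in \cite[Tables 2 and 3]{vdG} force $\lambda^\sharp\|\gamma^0\|_1\to0$. By \cite[Lemma 2.1]{vdG}, the debiased Lasso of that paper then has asymptotic variance $\Theta_{1,1}$.

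Take $w=-x\gamma^0/c$ with $x\ge0$ in Lemma \ref{sine.lem}. Up to $o(1)$, the scaled half-length is at most
\begin{equation}\label{exup}
Mx\omega^{r-1}+z\sqrt{1+\frac{(c-x)^2}{1-c^2}+x^2\Big(\frac{\sinh\omega^2}{\omega^2}-1\Big)} .
\end{equation}
By Lemma \ref{dual.lem} below, (\ref{exup}) also bounds $L(z)$. At $x=0$ it equals $z\sqrt{\Theta_{1,1}}$, and its derivative there is $M\omega^{r-1}-zc\sqrt{\Theta_{1,1}}$. This is negative for large $\omega$, so there is a non-vanishing gain for \emph{every} $M$, $c$ and $z$.

Conversely, let $\mu$ put mass $q/\sqrt k$ at $-t{\rm e}_j$ for each of the $k$ active indices, where $qt^r\le M$. Whenever the root is real, this gives
$$L(z)\ge cqt+\sqrt{z^2-q^2(\sinh t^2-c^2t^2)} .$$
Let $r=0$, $k=s^2$, $c^2=0.9$ and $z=1.96$. The choices $(x,\omega)=(c,1.1)$ and $(q,t)=(1,1.2)$ yield $2.91<L(z)<3.05$. In comparison, $z\sqrt{\Theta_{1,1}}\approx6.20$. The Cram\'er--Rao variance bound over $s$-sparse directions is at most $1/(1-c^2s/k)$, which tends to $1$.
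\end{example}

\subsection{Using duality}

\begin{lemma}\label{dual.lem}
For every $\Sigma$,
$$L(z)=\min_{g\in\mathcal F(A^{-1})}\Big\{K\kappa(g)+z\sqrt{a(g)^T\Theta a(g)+\|g^\perp\|^2_{A^{-1}}}\Big\}.$$
\end{lemma}

The minimizer may couple all coordinates, and its unbiased estimator may grow very fast. The next two subsections remove these obstacles.

\subsection{Localization}

A \emph{tiling} is a family of disjoint blocks $B\subset\{2,\dots,p\}$, together with diagonal matrices $D_B$ whose entries lie in $[0,1]$ and vanish outside $B$. We write $D:=\sum_BD_B$ and $S:=\bigcup B$.

\begin{lemma}\label{loc.lem}
Assume Condition \ref{SR} and fix $0<\eta<1$. There is a list of $\OO(1)$ tilings, with blocks of size $\OO(1)$, such that the following hold.

(a) For each tiling and each $y$ supported on $S$, $|y^TAy-\sum_By_B^TA_{B,B}y_B|\le\eta\|y\|_2^2$.

(b) For each tiling, $\Omega\in\{A,A^{-1}\}$, $g\in\mathcal F(\Omega)$ and any set $\mathcal I$ of blocks,
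$$\Big\|\sum_{B\in\mathcal I}g(D_B\,\cdot)\Big\|_\Omega\le\|g\|_\Omega,\qquad\sum_B\|g(D_B\,\cdot)\|_\Omega^2\le\|g\|_\Omega^2 .$$

(c) For any $y,y'\in\R^{p-1}$, some tiling in the list satisfies
$$\|(I-D)y\|_2^2+\|(I-D)y'\|_2^2\le\eta^2(\|y\|_2^2+\|y'\|_2^2).$$
The list depends only on $\eta$, the sites, $\varrho$ and the lower bound for $\Lambda_{\min}^2$.
\end{lemma}

\subsection{Reduction to finitely many shapes}

Band-limited functions are dense in $\mathcal F(\Omega)$. We need the approximation to leave the bias constant $\kappa$ intact.

\begin{lemma}\label{dense.lem}
Let $\Omega$ be positive definite, $g\in\mathcal F(\Omega)$ and $\eta>0$. There is a band-limited $\phi$ with $\|\phi-g\|_\Omega\le\eta$ and $\kappa(\phi)\le\kappa(g)$.
\end{lemma}

\begin{lemma}\label{net.lem}
Fix $N$, $C_0$ and $\eta,\rho\in(0,1)$. There are a finite set $\mathcal S_0$ of band-limited functions and a finite set $\mathcal M_0$ of finitely supported measures on $\R^N\setminus\{0\}$ such that, for every $\Omega$ with spectrum in $[1/C_0,C_0]$:

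(a) if $\|g\|_\Omega\le1$, some $\phi\in\mathcal S_0$ has $\|\phi-g(\rho\,\cdot)\|_\Omega\le\eta$ and $\kappa(\phi)\le\kappa(g)$;

(b) if $\mu$ is finitely supported and $\|\hat\mu\|_\Omega\le1$, some $\nu\in\mathcal M_0$ has $\|\hat\nu-\hat\mu(\rho\,\cdot)\|_\Omega\le\eta$ and $\cost(\nu)\le\cost(\mu)$.
\end{lemma}

We use the same symbols for the unions of these sets over the possible block sizes. Given a list of tilings, a set $\mathcal S_0$ and a constant $C_1$, let $\mathcal G$ be the class of functions
\begin{equation}\label{G}
g(v)=\sum_Bw_B\phi_B(v_B),\qquad\phi_B\in\mathcal S_0,\quad0\le w_B\le C_1/K,\quad\sum_Bw_B^2\le C_1,
\end{equation}
where $B$ runs through the blocks of one of the tilings. Note that $\kappa(g)=\max_Bw_B\kappa(\phi_B)$.

\begin{lemma}\label{opt.lem}
Assume Condition \ref{SR} and fix $z,\eta>0$. One can choose the tilings, a fixed $\mathcal S_0$ and a fixed $C_1$, depending on $\Sigma$ only through the sites, $\varrho$ and the lower bound for $\Lambda_{\min}^2$, such that the following hold.

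(a) There is a $g_*\in\mathcal G$ with
$$K\kappa(g_*)+z\sqrt{a(g_*)^T\Theta a(g_*)+\|g^\perp\|_{A^{-1}}^2}\le L(z)+\eta$$
for $g=g_*$, and for every $g$ obtained from $g_*$ by setting some weights to zero.

(b) Let $g\in\mathcal G$, and let $\Omega,\Omega'$ be positive semi-definite matrices of bounded norm, indexed by the variables on which $g$ depends. Then $\|g^\perp\|_\Omega^2-\|g^\perp\|_{\Omega'}^2=\OO(\|\Omega-\Omega'\|)$. If $\Omega-\Omega'=yy^T$, the difference is $\OO(\|y\|_2^2/K^2)$.
\end{lemma}

\section{The case of unknown $\Sigma$}\label{unknown}

The procedure may now use $r$, $s$, the sites, $\varrho$ and a lower bound for $\Lambda_{\min}^2$, but not $\Sigma$. We assume $\varrho(b)=\OO(b^{-\alpha})$ as $b\to\infty$, for a fixed $\alpha>0$. Put $\lambda:=\sqrt{\log p/n}$, and let $n/n_0\to\infty$ slowly.

From the first $n_0$ observations compute the Lasso, and replace its first entry by the debiased version of \cite{JM14}, recalled in the proof. Call the result $\hat\beta$. From the same observations compute the sample version of $A$, and set its entries at lattice distance at least $(\log p)^{2/\alpha}$ to zero, as in \cite{BL}. Call the result $\tilde A$. With $R$ as before, put
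$$\hat\Sigma:=\frac{X_{II}^TX_{II}}{n_1},\quad W:=\frac{X_{II}^TR}{\sqrt{n_1}},\quad\hat\theta:=\sqrt{n_1}\,\hat\beta_{-1}+\tilde A^{-1}W_{-1},\quad\hat\Omega:=\tilde A^{-1}\hat\Sigma_{-1,-1}\tilde A^{-1}.$$

Take $\mathcal G$ from Lemma \ref{opt.lem} and a large constant $C_2$. Call $(g,u)$ feasible if $g\in\mathcal G$, all non-zero weights of $g$ are at least $\lambda$, and $\|\hat\Sigma u-a(g)\|_\infty\le C_2\lambda$. Choose measurably a feasible $(\hat g,\hat u)$ that minimizes
\begin{equation}\label{crit}
K\kappa(g)+z\sqrt{u^T\hat\Sigma u+\|g^\perp\|_{\hat\Omega}^2}
\end{equation}
to within $1/n$, and let $\hat L$ be its value. For $g=0$ this is the programme of \cite{JM14}. Finally let $F(y):=\nabla\hat g(0)^Ty-\hat g^{[\hat\Omega]}(y)$ and
$$T:=a(\hat g)^T\hat\beta+\big(\hat u^TW+F(\hat\theta)\big)/\sqrt{n_1}.$$
If some step is undefined, put $T=0$ and $\hat L=\infty$.

\begin{theorem}\label{unknown.thm}
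Assume Condition \ref{SR} with $\varrho(b)=\OO(b^{-\alpha})$. Suppose $\log p=n^{o(1)}$, $K\to\infty$ and $s=o(n^{(1-r)/(2-r)}/\log p)$. For fixed $z,\eta>0$,
$$\limsup_{n\to\infty}\ \err(T,\hat L)\le1-\Phi(z)\qquad\text{and}\qquad\hat L\le L(z)+\eta+o_\PP(1).$$
\end{theorem}

\begin{remark}
The sparsity condition is that of \cite[Example 4.2]{vdG}, and no eligible pair is required. Theorem \ref{lower.thm} allows estimators to use $\Sigma$. In this range, therefore, not knowing $\Sigma$ costs nothing to first order.
\end{remark}

\section{Conclusion}\label{concl}

For short-range nuisance designs, $L(z)/\sqrt n$ is the exact optimal half-length of an equal-tailed interval for $\beta_1^0$, whether or not $\Sigma$ is known. It can lie strictly between the values given by the Cram\'er--Rao bound and by the debiased Lasso. The optimal estimator may have a bias of order $1/\sqrt n$, and its interval uses the value of $s$.

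Theorem \ref{normal.thm} and Lemma \ref{sine.lem} hold without Condition \ref{SR}, but we do not know whether $L(z)$ is then still the optimal length. The set $\mathcal S_0$ comes from a compactness argument, so we make no claim about the cost of computing the optimal correction. The sine corrections are explicit, and in the numerical case of Example \ref{main.ex} they are within five percent of optimal.

\section{Proofs}\label{proofs}

Constants $C$ depend neither on $n$ nor on the small parameter $\eta$. Constants implicit in $\OO(\cdot)$ may depend on $\eta$. The lemmas of Section \ref{finding} are proved without using the theorems.

\subsection{Proof for Section \ref{intro}}

{\bf Proof of Theorem \ref{lower.thm}.} Write $\eta_0$ for the tolerance in the statement, and let $\eta>0$ be small.

{\it Step 1: a prior.} Multiplying a near-maximizer in Definition \ref{L.def} by $1-\eta$, we get $(h,\mu)$ with
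$$h_1\ge L(z)-C\eta,\qquad\cost(\mu)\le(1-\eta)K,\qquad h^T\Sigma h+J(\mu)\le z^2 .$$
Then $\|h\|_2+\|\hat\mu\|_A\le C$. Take the tiling of Lemma \ref{loc.lem}(c) for $h_{-1}$ and $\gamma^0$. Define $\rho$ by $\rho^{-2}=(1+\eta)(1+\eta/\Lambda)$, where $\Lambda$ is a fixed lower bound for $\Lambda_{\min}^2$, and put $\Gamma_B:=\rho^{-2}A_{B,B}$.

Let $\mu_B$ be the image of $\mu$ under $\rho D_B$, with any atom at zero deleted. Put $w_B:=\|\hat\mu_B\|_{\Gamma_B}=\|\hat\mu(D_B\,\cdot)\|_A$. By Lemma \ref{loc.lem}(b), and because the blocks are disjoint,
$$\sum_Bw_B^2\le C,\qquad\sum_B\|\hat\mu_B^\perp\|^2_{\Gamma_B}\le J(\mu),\qquad\sum_B\cost(\mu_B)\le(1-\eta)K .$$
Apply Lemma \ref{net.lem}(b) to $\mu_B/w_B$, with $\Omega=\Gamma_B$, to obtain $\nu_B\in\mathcal M_0$. If $w_B=0$ put $\nu_B=0$. Let $h^*_B:=w_Bm(\nu_B)$, and $h^*_j:=0$ outside $S$. Then $\|h^*-\rho^2Dh_{-1}\|_2\le C\eta$, and
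\begin{equation}\label{prior}
\|h^*-h_{-1}\|_2\le C\eta,\quad\sum_Bw_B^2\|\hat\nu_B^\perp\|_{\Gamma_B}^2\le J(\mu)+C\eta,\quad\sum_Bw_B\,\cost(\nu_B)\le(1-\eta)K .
\end{equation}

Call $B$ ordinary if $t_B:=w_B+\|\gamma_B^0\|_2\le K^{-1/4}$. There are $\OO(\sqrt K)$ other blocks. Define a random $\theta\in\R^p$ as follows. Put $\theta_1=h_1$, and $\theta_j=0$ for $j\notin S\cup\{1\}$. On the non-ordinary blocks put $\theta_B=h_B^*$. On the ordinary blocks let the $\theta_B$ be independent, with law $w_B\nu_B$ away from zero and the remaining mass at zero. For large $n$ these are probability laws.

Since $\mathcal M_0$ is finite, $\|\theta\|_\infty=\OO(1)$. For the same reason, (\ref{prior}) shows that the expected number of non-zero blocks is $\OO(K)$. So $\|\theta\|_r^r$ has mean at most $(1-\eta)K+\OO(\sqrt K)$ and variance $\OO(K)$, and $\EE\theta^T\Sigma\theta=\OO(K)$. Condition \ref{SR} gives $\|(\Sigma\theta)_{-1}\|_\infty=\OO(1)$. Resampling one block thus changes $\theta^T\Sigma\theta$ by $\OO(1)$, and not at all if both versions vanish. The Efron--Stein inequality gives $\var(\theta^T\Sigma\theta)=\OO(K)$. As $K\to\infty$ and $K=o(n)$, the event
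\begin{equation}\label{good}
\|\theta\|_r^r\le K,\qquad|\theta^T\Sigma\theta-\EE\theta^T\Sigma\theta|\le(Kn)^{1/4}
\end{equation}
has probability tending to one.

{\it Step 2: testing in a Gaussian shift.} Consider deciding the sign from one observation of $\mathcal N(\pm\Sigma\theta,\Sigma)$, with $\theta$ drawn as above. We claim that the two error probabilities of any test add up to at least
\begin{equation}\label{test}
2\big(1-\Phi(\sqrt{z^2+C\eta}\,)\big)-o(1).
\end{equation}
The part of $\gamma^0$ outside $S$ has norm at most $C\eta$. Use (\ref{schur}), Lemma \ref{loc.lem}(a) and the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. For all $\vartheta$ supported on $S\cup\{1\}$ they give
$$\vartheta^T\Sigma\vartheta\le c_0^2\vartheta_1^2+\sum_B\|\Gamma_B^{1/2}(\vartheta_B+\vartheta_1\gamma^0_B)\|_2^2,\qquad c_0^2:=1/\Theta_{1,1}+C\eta .$$
A Gaussian shift with smaller information can be simulated from one with larger information, by a linear map and independent noise. It therefore suffices to prove the claim for the observations
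$$U_0=\pm c_0h_1+\mathcal N(0,1),\qquad U_B=\pm\Gamma_B^{1/2}(\theta_B+h_1\gamma_B^0)+\mathcal N(0,I),$$
which are independent under each sign.

For an ordinary block, the density of $U_B$ relative to $\mathcal N(0,I)$ is $1+\psi_B(\pm U_B)$, where
$$\psi_B(x)=h_1\gamma_B^{0T}\Gamma_B^{1/2}x+w_B\int\big(e^{v^T\Gamma_B^{1/2}x-v^T\Gamma_Bv/2}-1\big)\,d\nu_B(v)+\OO(t_B^2)$$
in $L^4(\mathcal N(0,I))$. So $\psi_B$ is centred and has $L^4$-norm $\OO(t_B)$. Its odd part has second moment
$$\|\Gamma_B^{1/2}(h_B^*+h_1\gamma_B^0)\|_2^2+w_B^2\|\hat\nu_B^\perp\|_{\Gamma_B}^2+\OO(t_B^3).$$
The other observations are exact Gaussian shifts.

Over the ordinary blocks, $\sum t_B^2=\OO(1)$ and $\max t_B\to0$. Expand the logarithms under the standard Gaussian law. The two log-likelihood ratios equal
$$Z_{\rm e}\pm Z_{\rm o}-\tfrac12(\var\,Z_{\rm e}+\var\,Z_{\rm o})+o_\PP(1),$$
where $Z_{\rm e}$ is the sum of the even parts, and $Z_{\rm o}$ is the sum of the odd parts and of the scores of the exact shifts. These two sums are uncorrelated. By Lyapunov's theorem they are jointly asymptotically normal along any subsequence on which their variances converge. By (\ref{prior}), Lemma \ref{loc.lem}(a) and (\ref{schur}),
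$$\var\,Z_{\rm o}\le h^T\Sigma h+J(\mu)+C\eta+o(1)\le z^2+C\eta+o(1).$$
Also $\var\,Z_{\rm o}\ge c_0^2h_1^2$ stays away from zero. Let $I_0$ be its limit. The log-likelihood ratio between the two signs is $2Z_{\rm o}+o_\PP(1)$. By Le Cam's third lemma, $Z_{\rm o}$ has limit law $\mathcal N(\pm I_0,I_0)$ under the two signs. The Neyman--Pearson lemma now gives (\ref{test}).

{\it Step 3: an exponential moment.} Let $\theta'$ be an independent copy of $\theta$. We show that
\begin{equation}\label{expmom}
\EE\exp(3|\theta^T\Sigma\theta'|)=\OO(1).
\end{equation}
Absolute values of vectors and matrices are taken entrywise. Let $\chi$ equal $|\theta_{-1}|$ on the ordinary blocks and zero elsewhere, and define $\chi'$ likewise. Let $\bar w_j:=w_B$ for $j\in B$, and $\bar w_j:=0$ outside $S$. Then $\|\bar w\|_2=\OO(1)$. By independence, for $y\ge0$ with $\|y\|_\infty=\OO(1)$,
\begin{equation}\label{mgf}
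\EE e^{y^T\chi}\le\exp(\OO(1)\,\bar w^Ty).
\end{equation}
The non-random part of $\theta$ has bounded $\ell_2$-norm. Hence, for a non-random $y_0\ge0$ with $\|y_0\|_2=\OO(1)$,
$$|\theta^T\Sigma\theta'|\le\OO(1)+y_0^T\chi+y_0^T\chi'+\chi^T|A|\chi' .$$
The matrix $|A|$ has norm at most $\varrho(0)$ on both $\ell_\infty$ and $\ell_2$. Apply (\ref{mgf}) first to $\chi$, with $y=3(y_0+|A|\chi')$. Then apply it to $\chi'$, with $y=\OO(1)(y_0+|A|\bar w)$. The latter vector has bounded $\ell_2$-norm, and (\ref{expmom}) follows.

{\it Step 4: back to regression.} Let $\pi$ be the law of $\theta$ given (\ref{good}), and take $\beta^0=\pm\theta/\sqrt n\in\mathcal B$. Put $\tau^2:=1+\EE\theta^T\Sigma\theta/n$. Change the noise variance from $1$ to $\tau^2-\theta^T\Sigma\theta/n=1+o(n^{-1/2})$. This changes the law of the data by $o(1)$ in total variation, and makes $Y\sim\mathcal N(0,\tau^2I)$.

Let $\mathcal L_\theta$ be the density of the modified law, at $\beta^0=\theta/\sqrt n$, relative to the product $Q$ of the marginal laws of $X$ and $Y$. Under $Q$ we have $U:=X^TY/\|Y\|_2\sim\mathcal N(0,\Sigma)$. Put
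$$\mathcal L'_\theta:=\exp\big(\theta^TU/\tau-\theta^T\Sigma\theta/(2\tau^2)\big).$$
With $x:=\theta^T\Sigma\theta'/\tau^2$,
$$\EE_Q\mathcal L_\theta\mathcal L_{\theta'}=\Big(1-\frac xn\Big)^{-n},\qquad\EE_Q\mathcal L'_\theta\mathcal L'_{\theta'}=e^x,\qquad\EE_Q\mathcal L_\theta\mathcal L'_{\theta'}=\EE\exp\Big(\frac{x\|Y\|_2}{\tau\sqrt n}-\frac{x^2}{2n}\Big).$$
The first identity holds because Mehler's expansion gives the value $\sum_{k\ge0}(x/n)^k$ for one observation. For the third, note that under $\mathcal L_\theta Q$ and given $Y$, the vector $U$ is Gaussian with mean $\|Y\|_2\Sigma\theta/(\tau^2\sqrt n)$ and covariance $\Sigma-\Sigma\theta\theta^T\Sigma/(n\tau^2)$.

On (\ref{good}) we have $x/n\to0$ uniformly. So all three expressions are at most $e^{2|x|}$; for the third use Lemma \ref{gauss.lem}(c). They equal $e^x+o(1)$ uniformly for bounded $x$; for the third use the same lemma and Jensen's inequality. By (\ref{expmom}),
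$$\EE_Q\Big(\int\mathcal L_\theta\,d\pi-\int\mathcal L'_\theta\,d\pi\Big)^2\to0,$$
and the same holds with $-\theta$ in place of $\theta$. Under the laws $\mathcal L'_\theta Q$, the statistic $U\sim\mathcal N(\Sigma\theta/\tau,\Sigma)$ is sufficient. As $\tau\ge1$, it is no more informative than the observation in Step 2. Conditioning on (\ref{good}) changes probabilities by $o(1)$. So (\ref{test}) also holds for the two regression mixtures.

{\it Step 5: conclusion.} Apply (\ref{test}) to the test that decides by the sign of $T$. Since $\sqrt n\beta_1^0=\pm h_1$,
$$\err\big(T,L(z)-C\eta\big)\ge1-\Phi(\sqrt{z^2+C\eta}\,)-o(1).$$
Use this with $tz$ in place of $z$, where the fixed $t<1$ is so close to one that $L(tz)\ge L(z)-\eta_0/2$. Then choose $\eta$ with $C\eta<\eta_0/2$ and $t^2z^2+C\eta<z^2$. \eop

\subsection{Proofs for Section \ref{known}}

{\bf Proof of Theorem \ref{normal.thm}.} Condition on the first $n_0$ observations. Put $\delta:=\beta^0-\hat\beta$ and $\tau^2:=1+\delta^T\Sigma\delta$. Then $R\sim\mathcal N(0,\tau^2I)$, so $\sqrt n\,\hat\sigma=1+o_\PP(1)$. By Gaussian conditioning, given $R$,
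$$\Theta X_{II}^TR/n_1\sim\mathcal N\Big(\frac{\|R\|_2^2}{n_1\tau^2}\,\delta,\ \hat\sigma^2\big(\Theta-\delta\delta^T/\tau^2\big)\Big).$$
Centre this vector, divide it by $\hat\sigma$, and add $\zeta\delta/\tau$ with an independent $\zeta\sim\mathcal N(0,1)$. The result $\xi$ has law $\mathcal N(0,\Theta)$ and is independent of $(\hat\beta,R)$. Moreover
$$\hat b=\beta^0+\hat\sigma\xi+c\,\delta,\qquad c:=\frac{\|R\|_2^2}{n_1\tau^2}-1-\frac{\hat\sigma\zeta}\tau=\OO_\PP(n^{-1/2}).$$
With $\theta:=\beta^0_{-1}/\hat\sigma$ this gives
$$T-\beta_1^0=(\Sigma u-{\rm e}_1)^T\delta+c\,u^T\Sigma\delta+\hat\sigma\big[u^T\Sigma\xi-f(\theta+\xi_{-1}+c\,\delta_{-1}/\hat\sigma)\big].$$
The first two terms are $o_\PP(n^{-1/2})$ by (\ref{pilot}). The function $f$ has a bounded Lipschitz constant and $\|c\,\delta/\hat\sigma\|_2=o_\PP(1)$, so this term can be dropped from the argument of $f$.

Given $\theta$, the variable $f(\theta+\xi_{-1})-f(\xi_{-1})$ has mean $g_f(\theta)$, since $f$ is odd. By Lemma \ref{gauss.lem}(a) its variance is at most
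$$4\|\Theta\|\sum_B\ell_B^2\min(1,\|\theta_B\|_2^2)\le4\|\Theta\|\,\|\theta\|_r^r\max_B\ell_B^2=o_\PP(1),$$
because $\|\theta\|_r^r\le K(1+o_\PP(1))$. The expansion follows, with ${\bf Z}:=u^T\Sigma\xi-f(\xi_{-1})$ and with ${\bf B}$ equal to $-g_f(\theta)$ truncated at $\pm K\kappa(g_f)$.

Since $(\Sigma u)_1=1$, we have $V\ge\var(\xi_1\mid\xi_{-1})=1$. As a function of $\Sigma^{1/2}\xi$, the variable ${\bf Z}$ has gradient $\OO(1)$ and Hessian $\OO(\max_B\ell_B)=o(1)$. Lemma \ref{gauss.lem}(a,b) completes the proof. \eop

{\bf Proof of Theorem \ref{attain.thm}.} Take $g_*$ from Lemma \ref{opt.lem} with tolerance $\eta/2$, and let $f:=g_*^{[\Theta_{-1,-1}]}$. This is a sum over blocks, $g_f=g_*$, and $\ell_B=\OO(w_B)$ because $\mathcal S_0$ is finite. By (\ref{G}) and $K\to\infty$, $f$ is eligible. By (\ref{deconv}),
$$V=a(g_*)^T\Theta a(g_*)+\|g_*^\perp\|^2_{\Theta_{-1,-1}} .$$
By (\ref{schur}) and Lemma \ref{opt.lem}(b), the last term equals $\|g_*^\perp\|^2_{A^{-1}}+o(1)$. Now apply Lemma \ref{opt.lem}(a) and Theorem \ref{normal.thm}. \eop

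\subsection{Proofs for Section \ref{finding}}

{\bf Proof of Lemma \ref{sine.lem}.} The blocks are singletons, $\ell_{\{j\}}=\OO(|w_j|)$, and $g_f(v)=\sum_jw_j\sin(\omega v_j)/\omega$. Use $|\sin x|\le|x|^r$ and (\ref{deconv}). \eop

{\bf Proof of Lemma \ref{dual.lem}.} Consider the Hilbert space of pairs $(h,G)$ with $h\in\R^p$ and $G=G^\perp\in\mathcal F(A)$, with squared norm $h^T\Sigma h+\|G\|_A^2$. The set
$$\mathcal C:=\{(h,\hat\mu^\perp):\ h_{-1}=m(\mu),\ \cost(\mu)\le K\}$$
is convex. It contains $0$, which is interior to the ball of radius $z$. Fenchel duality therefore gives
$$L(z)=\min_y\Big\{\sup_{\mathcal C}(h_1-y)+z\|y\|\Big\},$$
where $y$ ranges over the continuous linear functionals.

Under the pairing $\sum_k\langle\nabla^kg(0),\nabla^kG(0)\rangle/k!$, the dual of $\mathcal F(A)$ is $\mathcal F(A^{-1})$, and $g$ paired with $\hat\mu$ gives $\int g\,d\mu$. So $y$ acts on $\mathcal C$ as $a^Th-\int g^\perp d\mu$, and $\|y\|^2=a^T\Theta a+\|g^\perp\|_{A^{-1}}^2$. As $h_1$ is unrestricted, the supremum is finite only if $a_1=1$. In that case put $g(v):=-a_{-1}^Tv+g^\perp(v)$. Then $a=a(g)$ and $h_1-y=\int g\,d\mu$. Since $g$ is odd, the supremum is $K\kappa(g)$. \eop

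{\bf Proof of Lemma \ref{loc.lem}.} Choose an integer $b$ with $\varrho(0)/b+2\varrho(b)\le\eta\Lambda_{\min}^2/2$ for all $n$, and then an integer $\ell\ge4d(b+b^2)/\eta^2$. For each shift $i\in\{0,\dots,\ell-1\}$, call a lattice point a wall point if one of its coordinates equals $i$ modulo $\ell$. The walls cut $\mathbb Z^d$ into cubes. Let $x_j$ be the sup-norm distance from $\iota(j)$ to the walls. A block consists of the indices in one cube with $x_j\ge b$, and
$$D_{j,j}:=(1-\eta/2)\min\{1,(x_j-b)_+/b^2\}.$$

Distinct blocks are at distance at least $b$, and $\varrho(b)\le\eta$. This gives (a). For a uniformly random shift, $\PP(x_j<b+b^2)\le\eta^2/2$. Hence $\EE(1-D_{j,j})^2\le\eta^2$, which gives (c).

For (b), let $e=(e_B)$ have entries in $[-1,1]$, and put $D_e:=\sum_Be_BD_B$. If $j$ and $k$ do not lie in a common cube, then $x_j+x_k\le\|\iota(j)-\iota(k)\|_\infty$. So the diagonal of $D_e$ is a $b^{-2}$-Lipschitz function of the site. Bounding row and column sums gives $\|AD_e-D_eA\|\le\varrho(0)/b+2\varrho(b)$. Therefore $\|AD_eA^{-1}\|\le\|D_e\|+\eta/2\le1$.

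Now $\|A^{1/2}D_eA^{-1/2}\|^2$ is the spectral radius of $D_e\cdot AD_eA^{-1}$, so it is at most one. By transposition, $D_e$ is a contraction for $(y^T\Omega y)^{1/2}$ for both choices of $\Omega$. With independent Rademacher vectors $e^1,\dots,e^{k-1}$ and entrywise products,
$$\sum_Be_BD_B^{\otimes k}=\EE\big[D_{e^1}\otimes\cdots\otimes D_{e^{k-1}}\otimes D_{e\,e^1\cdots e^{k-1}}\big].$$
So the left side is a contraction for $\Omega^{\otimes k}$. The $k$-th derivative of $g(D_B\,\cdot)$ at zero is $D_B^{\otimes k}G_k$. Hence $\|\sum_Be_Bg(D_B\,\cdot)\|_\Omega\le\|g\|_\Omega$. Taking $e$ to be the indicator of $\mathcal I$ gives the first claim. Averaging the square over random signs gives the second. \eop

{\bf Proof of Lemma \ref{dense.lem}.} The inner product of $g$ with $\sin(t^T\cdot)$ is $g({\rm i}\Omega t)/{\rm i}$. So the sines span a dense subspace, which settles the case $\kappa(g)=\infty$. The case $g=0$ is trivial. Assume $0<\kappa(g)<\infty$. In this proof $\OO(1)$ may depend on $g$, $\Omega$ and $\delta$.

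Let $\mathcal X$ be the complex Banach space of odd entire functions with norm $\|\cdot\|_\Omega+\kappa(\cdot)$. Let $\mathcal X_0$ be the closed span of the band-limited functions. For $0<\delta<1/3$ put
$$g_{\rho,\delta}(\zeta):=g(\rho\zeta)\,e^{-\delta\zeta^T\Omega^{-1}\zeta},\qquad\mathcal U:=\{\rho\in\mathbb C:\ |\rho|^2<1-2\delta,\ |{\rm Im}\,\rho|<\min({\rm Re}\,\rho,\delta/2)\}.$$
The set $\mathcal U$ is open and convex. We show that $g_{\rho,\delta}\in\mathcal X_0$ for all $\rho\in\mathcal U$, by analytic continuation from small $\rho$.

{\it The map $\rho\mapsto g_{\rho,\delta}$ is holomorphic from $\mathcal U$ to $\mathcal X$.} By (\ref{fock}),
\begin{equation}\label{dom}
|g_{\rho,\delta}(\zeta)|\le\|g\|_\Omega\exp\big((|\rho|^2/2+\delta)|\zeta|^2\big),
\end{equation}
so $\|g_{\rho,\delta}\|_\Omega$ is locally bounded on $\mathcal U$. To bound $\kappa$, take a real vector $v_0$ with $|v_0|=1$. The function $\omega\mapsto g(\omega v_0)e^{{\rm i}\omega^2/2}/(1+\omega)$ has order at most two in the sector $0\le\arg\omega\le\pi/4$. It is bounded on the real edge because $\kappa(g)<\infty$, and on the other edge by (\ref{fock}), uniformly in $v_0$. The Phragm\'en--Lindel\"of principle and conjugation give
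$$|g((x+{\rm i}y)v_0)|\le\OO(1)(1+x)e^{x|y|},\qquad|y|\le x .$$
Hence $|g(\rho v)|\le\OO(1)(1+|v|)e^{\delta|v|^2/2}$ for real $v$ and $\rho\in\mathcal U$. Together with $g(0)=0$, this gives $|g_{\rho,\delta}(v)|\le\OO(1)\min(1,\|v\|_2)$. So $\kappa(g_{\rho,\delta})$ is bounded on $\mathcal U$.

Both parts of the norm of $\mathcal X$ are weighted Lebesgue norms of point values, and each point value is holomorphic in $\rho$. Cauchy's estimates therefore show that the Taylor series in $\rho$ converges locally in $\mathcal X$.

{\it Small $\rho$.} For real $0<\rho<\sqrt\delta$ and real vectors $x,y$, (\ref{fock}) gives
$$|g_{\rho,\delta}(x+{\rm i}y)|\le\|g\|_\Omega\exp(-\delta|x|^2/2+3\delta|y|^2/2).$$
Shifting the contour in the Fourier integral shows that $g_{\rho,\delta}(v)=\int\sin(t^Tv)q(t)\,dt$ with $|q(t)|\le\OO(1)e^{-t^T\Omega t/(6\delta)}$. The norm of $\sin(t^T\cdot)$ in $\mathcal X$ is at most $e^{t^T\Omega t/2}+1+\|t\|_\infty$. As $\delta<1/3$, the truncated integrals converge in $\mathcal X$. So $g_{\rho,\delta}\in\mathcal X_0$.

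The identity theorem, applied in $\mathcal X/\mathcal X_0$, extends this to all of $\mathcal U$. For real $\rho$ we have $\kappa(g_{\rho,\delta})\le\kappa(g)$. Letting $\delta\to0$, with (\ref{dom}) as dominating bound, and then $\rho\to1$, we get $g_{\rho,\delta}\to g$ in $\mathcal F(\Omega)$. Taking real parts, we find band-limited $\phi_i\to g$ with $\limsup\kappa(\phi_i)\le\kappa(g)$. Multiplication by factors tending to one finishes the proof. \eop

{\bf Proof of Lemma \ref{net.lem}.} By compactness there are finitely many matrices $\Omega_0$ such that each $\Omega$ satisfies $\rho\Omega_0\preceq\Omega\preceq\Omega_0$ for one of them. Fix $\Omega_0$, and consider all $g$ with $\|g\|_{\rho\Omega_0}\le1$. The part of degree $k$ of $g(\rho\,\cdot)$ has squared $\Omega_0$-norm at most $\rho^k$. So these dilates form a totally bounded subset of the unit ball of $\mathcal F(\Omega_0)$. Divide the functions $g$ into finitely many cells, within which the dilates differ by at most $\eta/4$. Let $\kappa_0$ be the infimum of $\kappa$ over a cell.

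If $\kappa_0=0$, take $g_i$ in the cell with $\kappa(g_i)\to0$. A subsequence of their dilates converges in norm, and the limit vanishes on $\R^N$. So $\phi=0$ serves this cell. Otherwise pick $g$ in the cell with $(1-\eta/4)\kappa(g)\le\kappa_0$. Approximate $(1-\eta/4)g(\rho\,\cdot)$ to within $\eta/4$ by Lemma \ref{dense.lem}. This proves (a).

For (b), argue in the same way with $\hat\mu$ and $\cost(\mu)$. If $\cost(\mu_i)\to0$, then $\hat\mu_i({\rm i}t)={\rm i}\int\sin(t^Tv)\,d\mu_i(v)\to0$ for real $t$, so the limit is again zero. Otherwise take $\nu$ to be $1-\eta/4$ times the image of a near-minimizer under $v\mapsto\rho v$. \eop

{\bf Proof of Lemma \ref{opt.lem}.} (a) We prove the bound with $C\eta$ in place of $\eta$, which suffices. Norms of functions refer to $\Omega=A^{-1}$.

First, if $e_B\in\mathcal F(\Omega)$ depends only on $v_B$, then
\begin{equation}\label{orth}
\Big\|\sum_Be_B\Big\|_\Omega^2\le\|A\|\,\|A^{-1}\|\sum_B\|e_B\|_\Omega^2 .
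\end{equation}
For linear functions this is clear. In degree $k$, expand the last $k-1$ tensor factors in an orthonormal basis for $\Omega^{\otimes(k-1)}$, and apply the linear case to the first factor.

Let $g_0$ be the minimizer in Lemma \ref{dual.lem}. As $L(z)\le C$ and $\|\Sigma\|\le C$, we have $\kappa(g_0)\le C/K$ and $\|g_0\|_\Omega\le C$. Take the tiling of Lemma \ref{loc.lem}(c) for $y=\nabla g_0(0)$ and $y'=0$. Put $g_B:=g_0(D_B\,\cdot)$ and $w_B:=\|g_B\|_\Omega$. Then $\kappa(g_B)\le\kappa(g_0)$ and $\sum_Bw_B^2\le C$.

Apply Lemma \ref{net.lem}(a), with the matrix $\Omega_{B,B}$ and $\rho=1-\eta$, to each non-zero $g_B/w_B$. This gives $\phi_B$ with
$$\|w_B\phi_B-g_B(\rho\,\cdot)\|_\Omega\le\eta w_B,\qquad w_B\kappa(\phi_B)\le\kappa(g_0).$$
Let $g_*:=\sum_Bw_B\phi_B$, omitting the terms with $\phi_B=0$. The non-zero members of $\mathcal S_0$ have $\kappa$ bounded below, so the remaining weights are $\OO(1/K)$. Thus $g_*\in\mathcal G$ for a suitable $C_1$, and $\kappa(g_*)\le\kappa(g_0)$.

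By (\ref{orth}), each sub-sum $g$ of $g_*$ is within $C\eta$ of the corresponding sum of the $g_B(\rho\,\cdot)$. Lemma \ref{loc.lem}(b), applied to $g_0^\perp$, gives $\|g^\perp\|_\Omega\le\|g_0^\perp\|_\Omega+C\eta$. Likewise $\|\nabla g_*(0)-\rho D\nabla g_0(0)\|_2\le C\eta$, so $\|a(g_*)-a(g_0)\|_2\le C\eta$. This proves (a).

(b) As $\mathcal S_0$ is finite and band-limited, there is a fixed $M$ such that the $k$-th derivative tensor of $w_B\phi_B$ at zero has Euclidean norm at most $w_BM^k$. These tensors have disjoint supports. For $k\ge3$ this stays true after contracting one index with $y$. Hence
$$\|G_k\|_2^2\le C_1M^{2k},\qquad\|G_k(y,\cdot)\|_2^2\le M^{2k}\|y\|_2^2\max_Bw_B^2 .$$
Write $\Omega^{\otimes k}-\Omega'^{\otimes k}$ as a telescoping sum of $k$ terms, each with one factor $\Omega-\Omega'$. Both claims follow on summing against $1/k!$. \eop

\subsection{Proof for Section \ref{unknown}}

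{\bf Proof of Theorem \ref{unknown.thm}.}

{\it Step 1: the initial estimators.} The sparsity condition says that $K(\log p)^{1-r/2}=o(\sqrt n)$. Choose $n/n_0\to\infty$ so slowly that
$$n/n_0\le\log p,\qquad n/n_0=o(K),\qquad(n/n_0)K(\log p)^{1-r/2}=o(\sqrt n).$$
Let $(X_I,Y_I)$ be the first part of the sample, $\hat\Sigma_I$ its Gram matrix and $\check\beta$ its Lasso. By (\ref{rates}), $\sqrt{\log p}\,\|\check\beta-\beta^0\|_1=o_\PP(1)$ and $n\|\check\beta-\beta^0\|_2^2=\OO_\PP(K\log^2p)$.

The debiased entry is $\hat\beta_1=\check\beta_1+u^TX_I^T(Y_I-X_I\check\beta)/n_0$. Here $u$ minimizes $u^T\hat\Sigma_Iu$ subject to $\|\hat\Sigma_Iu-{\rm e}_1\|_\infty\le C\sqrt{\log p/n_0}$. By Lemma \ref{cov.lem}(a), $\Theta_1$ is feasible with probability tending to one. Hence
$$\hat\beta_1-\beta_1^0=u^TX_I^T\epsilon_I/n_0+(\hat\Sigma_Iu-{\rm e}_1)^T(\beta^0-\check\beta)=\OO_\PP(n_0^{-1/2}).$$
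For $\delta:=\sqrt{n_1}(\beta^0-\hat\beta)$ we conclude that
\begin{equation}\label{delta}
\lambda\|\delta\|_1=o_\PP(1),\qquad\|\delta\|_2^2=\OO_\PP(K\log^2p),\qquad\delta_1^2=o_\PP(K).
\end{equation}
Bounding row sums with Lemma \ref{cov.lem}(a) and Condition \ref{SR},
\begin{equation}\label{Atilde}
\|\tilde A-A\|=\OO_\PP\big((\log p)^{2d/\alpha}\sqrt{\log p/n_0}+(\log p)^{-2}\big)=o_\PP(1/\log p).
\end{equation}

{\it Step 2: the length.} A feasible $g$ depends on $\OO(\lambda^{-2})=\OO(n/\log p)$ variables, and $\sum_Bw_B\le C_1/\lambda=\OO(\sqrt n)$.

Take $g_*$ from Lemma \ref{opt.lem}. Delete its weights below $\lambda$ to obtain $g$, and put $u:=\Theta a(g_*)$. Then $\|a(g)-a(g_*)\|_\infty=\OO(\lambda)$. By Lemma \ref{cov.lem}(a), $(g,u)$ is feasible with probability tending to one if $C_2$ is large. Also $u^T\hat\Sigma u=a(g_*)^T\Theta a(g_*)+o_\PP(1)$.

The function $g$ depends on a non-random set of $o(n)$ variables. On that set, $\hat\Omega-A^{-1}$ has norm $o_\PP(1)$, by (\ref{Atilde}) and Lemma \ref{cov.lem}(b) applied given $\tilde A$. Both parts of Lemma \ref{opt.lem} now give $\hat L\le L(z)+\eta+o_\PP(1)$.

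{\it Step 3: the expansion.} Condition on the first part of the sample and on $X_{II}$. This fixes $\delta$, $\hat g$, $\hat u$ and $F$. Put $E:=X_{II}^T\epsilon_{II}/\sqrt{n_1}$, $\xi:=\tilde A^{-1}E_{-1}\sim\mathcal N(0,\hat\Omega)$ and $\theta:=\sqrt{n_1}\beta_{-1}^0$. Then $W=\hat\Sigma\delta+E$ and $\hat\theta=\theta+\Delta+\xi$, where $\Delta=\Delta'+\Delta''$ and
$$\Delta':=(\tilde A^{-1}A-I)\delta_{-1}+\delta_1\tilde A^{-1}A\gamma^0,\qquad\Delta'':=\tilde A^{-1}\big((\hat\Sigma-\Sigma)\delta\big)_{-1}.$$
By (\ref{delta}) and (\ref{Atilde}), $\|\Delta'\|_2^2=o_\PP(K)$. Since $(\tilde A,\delta)$ is independent of $X_{II}$ and $K=o(\sqrt n)$, Lemma \ref{cov.lem}(a) gives $\|\Delta''\|_\infty=\OO_\PP(\lambda\|\delta\|_2)=o_\PP(n^{-1/5})$. By feasibility and (\ref{delta}), $(\hat\Sigma\hat u-a(\hat g))^T\delta=o_\PP(1)$. Therefore
\begin{equation}\label{exp1}
\sqrt{n_1}(T-\beta_1^0)=-\nabla\hat g(0)^T\theta+\hat u^TE+F(\theta+\Delta+\xi)+o_\PP(1).
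\end{equation}

Let $w_B$ be the weights of $\hat g$. By (\ref{deconv}), $F(\theta+\Delta+\xi)-F(\xi)$ has conditional mean $-\hat g^\perp(\theta+\Delta)$. By Lemma \ref{cov.lem}(c), the restriction of $\hat\Omega$ to the variables of $\hat g$ has norm $\OO_\PP(1)$. Lemma \ref{gauss.lem}(a) then bounds the conditional variance by
$$\OO_\PP(1)\sum_Bw_B^2\min(1,\|\theta_B+\Delta_B\|_2^2)=\OO_\PP\Big(\frac{K+\|\Delta'\|_2^2}{K^2}+\|\Delta''\|_\infty^2\Big)=o_\PP(1).$$
Each $\phi\in\mathcal S_0$ is odd with bounded derivatives, so $\|\nabla\phi^\perp(v)\|_2=\OO(\min(1,\|v\|_2^2))$. Using $\sum_B\min(1,\|\theta_B\|_2^2)\le K$ and $x\min(1,x^2)\le\min(x^2,x^3)$ for $x\ge0$, we get
\begin{align*}
|\hat g^\perp(\theta+\Delta)-\hat g^\perp(\theta)|&\le\OO(1)\sum_Bw_B\|\Delta_B\|_2\big[\min(1,\|\theta_B\|_2^2)+\min(1,\|\Delta_B\|_2^2)\big]\\
&\le\OO(1)\Big(\frac{\|\Delta'\|_2}{\sqrt K}+\|\Delta''\|_\infty+\frac{\|\Delta'\|_2^2}K+\sqrt n\,\|\Delta''\|_\infty^3\Big)=o_\PP(1).
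\end{align*}
So (\ref{exp1}) becomes
$$\sqrt{n_1}(T-\beta_1^0)={\bf Z}-\hat g(\theta)+o_\PP(1),\qquad{\bf Z}:=\hat u^TE+F(\xi),\qquad|\hat g(\theta)|\le K\kappa(\hat g).$$

{\it Step 4: normality.} By (\ref{deconv}), ${\bf Z}$ is conditionally centred with variance $\hat V:=\hat u^T\hat\Sigma\hat u+\|\hat g^\perp\|_{\hat\Omega}^2$. Step 2 gives $\hat V=\OO_\PP(1)$. By the Cauchy--Schwarz inequality, $\hat V\ge(\hat\Sigma\hat u)_1^2/\hat\Sigma_{1,1}=1+o_\PP(1)$. As a function of $\epsilon_{II}$, ${\bf Z}$ has gradient $\OO_\PP(1)$ and Hessian $\OO_\PP(1/K)$. By Lemma \ref{gauss.lem}(b), ${\bf Z}/\sqrt{\hat V}$ is asymptotically standard normal. Since $\hat L=K\kappa(\hat g)+z\sqrt{\hat V}$ and $n_1/n\to1$, the theorem follows. \eop

\section{Probability inequalities}\label{ineq}

We record the known inequalities used above.

\begin{lemma}\label{gauss.lem}
Let $\zeta$ be a standard Gaussian vector, $F$ a function with Lipschitz constant $k_1$, and $\sigma^2:=\var\,F(\zeta)$.

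(a) $\sigma^2\le\EE\|\nabla F(\zeta)\|_2^2$.

(b) If $F$ is twice continuously differentiable and $\|\nabla^2F\|\le k_2$, the total variation distance between the law of $F(\zeta)$ and $\mathcal N(\EE F(\zeta),\sigma^2)$ is at most $2\sqrt5\,k_1k_2/\sigma^2$.

(c) $\EE\exp\big(x(F(\zeta)-\EE F(\zeta))\big)\le\exp(x^2k_1^2/2)$ for all real $x$.
\end{lemma}

Parts (a) and (c) are the Gaussian Poincar\'e and concentration inequalities \cite{BLM}. Part (b) follows from \cite[Theorem 2.2]{Cha}.

\begin{lemma}\label{cov.lem}
Let $\hat\Omega$ be the Gram matrix of $n$ i.i.d.\ $\mathcal N(0,\Omega)$ vectors of dimension at most $p$. Assume $\|\Omega\|=\OO(1)$, $p\ge n$ and $\log p=o(n)$.

(a) For any $p^2$ non-random pairs $(y,y')$ of unit vectors, $\max|y^T(\hat\Omega-\Omega)y'|\le C\sqrt{\log p/n}$ with probability tending to one.

(b) For a non-random set $S$ with $|S|=o(n)$, $\|\hat\Omega_{S,S}-\Omega_{S,S}\|=o_\PP(1)$.

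(c) For fixed $M$, $\max_{|S|\le Mn/\log p}\|\hat\Omega_{S,S}\|=\OO_\PP(1)$.
\end{lemma}

{\bf Proof.} With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $n\times k$ matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ \cite{DS}. This gives (b). A union bound over the at most $e^{Mn}$ sets gives (c). The case $k=1$, with polarization and a union bound, gives (a). \eop

\begin{thebibliography}{99}\small

\bibitem{AK} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. {\it Econometrica} 86, 655--683, 2018.

\bibitem{AKK} T.~B. Armstrong, M.~Koles\'ar and S.~Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823.

\bibitem{Bar} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. {\it Comm. Pure Appl. Math.} 14, 187--214, 1961.

\bibitem{BZ} P.~C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. {\it Bernoulli} 28, 713--743, 2022.

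\bibitem{BL} P.~J. Bickel and E.~Levina. Regularized estimation of large covariance matrices. {\it Ann. Statist.} 36, 199--227, 2008.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. {\it Concentration Inequalities.} Oxford University Press, 2013.

\bibitem{CG} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.} 45, 615--646, 2017.

\bibitem{CL} T.~T. Cai and M.~G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. {\it Ann. Statist.} 32, 552--576, 2004.

\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probab. Theory Related Fields} 143, 1--40, 2009.

\bibitem{CCT} O.~Collier, L.~Comminges and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. {\it Ann. Statist.} 45, 923--958, 2017.

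\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces I}, 317--366, 2001.

\bibitem{Don} D.~L. Donoho. Statistical estimation and optimal recovery. {\it Ann. Statist.} 22, 238--270, 1994.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, 2003.

\bibitem{JM14} A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.} 15, 2869--2909, 2014.

\bibitem{JM18} A.~Javanmard and A.~Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. {\it Ann. Statist.} 46, 2593--2622, 2018.

\bibitem{Jin} J.~Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. {\it J. R. Stat. Soc. B} 70, 461--493, 2008.

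\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{Sim} B.~Simon. Semiclassical analysis of low lying eigenvalues I. {\it Ann. Inst. H. Poincar\'e A} 38, 295--308, 1983.

\bibitem{vdG} S.~van de Geer. On the asymptotic variance of the debiased Lasso. {\it Electron. J. Stat.} 13, 2970--3008, 2019. Numbering refers to the August 2018 version of arXiv:1708.07986.

\bibitem{vdGBRD} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.} 42, 1166--1202, 2014.

\bibitem{Ver} N.~Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\it Electron. J. Stat.} 6, 38--90, 2012.

\bibitem{XH25} J.~Xie and D.~Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

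\bibitem{XH26} J.~Xie and D.~Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

\bibitem{ZZ} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76, 217--242, 2014.

\end{thebibliography}
\end{document}
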